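\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\DD{\mathcal{D}}
\def\BB{\mathcal{B}}
\def\piemp{\pi^{(\mathsf{em})}}
\def\Rip{R^{(\mathsf{ip})}}
\def\diag{\mathsf{diag}}
\def\trace{\mathsf{trace}}
\def\Dir{\mathsf{Dir}}
\def\mmse{\mathsf{mmse}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Sharp Minimax Risk of Distribution Estimation with Local Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimax squared-error risk of estimating a discrete distribution from $n$ samples when it is known to lie within Euclidean distance $\Delta$ of a guess $q$. Earlier bounds were shown to match, up to constant factors, only for deterministic and uniform guesses. We prove that the risk is of order $\min(\Delta^2,(1-\|q\|^2+\Delta)/n)$ for every guess, radius, sample size and alphabet size. We then find the exact constant. As $n(1-\|q\|^2+\Delta)$ grows, the risk is asymptotic to that of a bounded normal mean problem, uniformly over all alphabets, including those far larger than the sample. In this limit, interpolating between the guess and the empirical distribution loses at most the Ibragimov--Khas'minskii factor $\mu^*\le1.25$. This factor is the best possible, and we characterize when there is no loss.
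\end{abstract}

\section{Introduction}

Suppose that a distribution $\pi$ on $d$ symbols is to be learned from independent draws $X^n=(X_1,\dots,X_n)$. In language modeling $d$ may be much larger than $n$, but a related context often supplies a reasonable guess $q$ for $\pi$. Balasundaram and Thangaraj \cite{bt} model this by the constraint $\|\pi-q\|\le\Delta$. The aim of this article is to determine exactly how much this constraint lowers the minimax squared $\ell_2$--risk.

The unconstrained risk is classical \cite{trybula,kamath}. Under the constraint, \cite{bt} bounds the risk of an interpolation estimator by $\min(\Delta^2,(1-(\|q\|-\Delta)_+^2)/n)$. It proves lower bounds of the same order when $q$ is deterministic, and when $q$ is uniform and $n\ge d$. For general $q$, its lower bounds have the orders $\min(\Delta^2,\Delta/n)$ and $\frac{1-\|q\|^2}{d}\min(\Delta^2,1/n)$, and the gap is left open. A sequel \cite{semantic} treats KL loss, again with a lower bound for the uniform guess.

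Exact constants are known in other regimes. Braess and Dette \cite{braess} consider a fixed alphabet and a fixed constraint set. Shrinking neighborhoods of a fixed $q$ are covered by local asymptotic normality \cite{vdv}. Carter's Gaussian approximation \cite{carter} allows $d\log d=o(\sqrt n)$ when the symbol probabilities are comparable. In Gaussian models, Pinsker \cite{pinsker} showed that linear estimators are asymptotically minimax over ellipsoids, and Donoho, Liu and MacGibbon \cite{dlm} showed that they always come within the constant $\mu^*$ of \cite{ik}. Blanchard, Fermanian and Marienwald \cite{bfm} analyze shrinkage of empirical means as the effective dimension grows.

Our first results are for finite samples. We close the gap in \cite{bt} by determining the risk within a factor of $25$ for all values of the parameters. When $q$ has no large entry, we show that the risk is $\Delta^2/(1+n\Delta^2)$ up to an explicit relative error that does not involve $d$.

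Our remaining results give the exact constant for an arbitrary guess. The risk is asymptotically that of a Gaussian model with the multinomial covariance, even when most symbols are never observed and the counts are far from Gaussian. This allows us to say precisely when, and by how much at worst, interpolation is suboptimal.

\noindent\textbf{Organization of the Paper.} Section~\ref{sec:prelim} collects notation and the classical facts that we use. The theorems are stated in Section~\ref{sec:results} and evaluated on examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Notation and Preliminaries}
\label{sec:prelim}

\subsection{Notation}

For $d\ge2$, write $\DD_d$ for the closed probability simplex, $e_1,\dots,e_d$ for its vertices and $u$ for the uniform distribution. Put $\kappa=\sqrt{1-1/d}$. The norm $\|\cdot\|$ is Euclidean. The vector of symbol counts is $N$, and $\piemp=N/n$. For a set $D$ of symbols, $p_D=\sum_{i\in D}p_i$ and $N_D=\sum_{i\in D}N_i$. For $p\in\DD_d$, define
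\begin{equation}
\Sigma(p)=\diag(p)-pp^T,\qquad T(p)=\trace\,\Sigma(p)=1-\|p\|^2=\kappa^2-\|p-u\|^2 .
\end{equation}
The eigenvalues of $\Sigma(p)$ are $\lambda_1(p)\ge\lambda_2(p)\ge\cdots$, padded with zeros. Since $\|p-u\|\le\kappa$, $\|p\|\le1$ and $0\preceq\Sigma(p)\preceq\diag(p)$,
\begin{equation}
|T(p)-T(p')|\le2\kappa\|p-p'\|,\quad
\|\Sigma(p)-\Sigma(p')\|_{\rm op}\le3\|p-p'\|,\quad
\lambda_1(p)\le\min(T(p),\|p\|_\infty).
\label{eq:basic}
\end{equation}

Under a prior, $\mmse(\theta)=\EE\|\theta-\EE[\theta\mid X^n]\|^2$ is the Bayes risk for $\theta$. For $x,s\ge0$, let
\begin{equation}
H(x,s)=\min_{0\le\alpha\le1}\left(\alpha^2s+(1-\alpha)^2x\right)=\frac{xs}{x+s},\qquad H(0,0)=0 .
\end{equation}
The minimum is attained at $\alpha=x/(x+s)$. The function $H$ is nondecreasing and $1$-Lipschitz in each argument.

\subsection{Preliminaries}

\subsubsection{Dirichlet priors} For $m\in\DD_d$ and $\beta>0$, let $\Dir(\beta m)$ be the Dirichlet law, with the convention that $p_i=0$ when $m_i=0$. For a monomial $p^k=\prod_ip_i^{k_i}$ of degree $|k|$,
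\begin{equation}
(\beta+|k|)\,\EE[p_i\,p^k]=(\beta m_i+k_i)\,\EE[p^k].
\label{eq:moments}
\end{equation}
With $n\ge0$ samples, the posterior mean is $(N+\beta m)/(n+\beta)$, and
\begin{equation}
\mmse(p)=\frac{\beta\,T(m)}{(\beta+1)(\beta+n)}.
\label{eq:dirrisk}
\end{equation}

\subsubsection{The bounded normal mean} For variances $\ell=(\ell_1,\dots,\ell_k)$ and $x\ge0$, define
\begin{equation}
g(\ell;x)=\inf_\delta\sup_{\|\theta\|^2\le x}\EE\|\delta(Y)-\theta\|^2,\qquad Y\sim\mathcal N(\theta,\diag(\ell)),
\end{equation}
with $g=0$ when $k=0$. This quantity does not decrease when $x$ grows or a coordinate is appended. Coordinates of zero variance do not affect it, and $g(c\ell;cx)=c\,g(\ell;x)$. Let $\rho(x)=g(1;x)$ be the scalar case. Part 1 of the next theorem is the minimax theorem for a compact parameter set \cite{wald}. Parts 2 and 3 are from \cite{ik,dlm}.

\begin{theorem}
\label{thm:classical}
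\begin{enumerate}
\item If all $\ell_i>0$, then $g(\ell;x)$ is the supremum of the Bayes risks of finitely supported priors on the ball. It is attained by the posterior mean of a least favorable prior, which is a bounded continuous function of $Y$.
\item The ratio $\frac{x/(1+x)}{\rho(x)}$ tends to $1$ as $x\to0$ and as $x\to\infty$. Its supremum $\mu^*$ is at most $1.25$.
\item If $\sum_i\ell_i=1$, then $\rho(x)\le g(\ell;x)\le x/(1+x)$.
\end{enumerate}
\end{theorem}

The lower bound in part 3 is the minimax risk over the inscribed rectangle $\theta_i^2\le x\ell_i$.

\section{Problem Formulation and Results}
\label{sec:results}

We work in the local model (Model 1) of \cite{bt}, writing $q$ for the guess denoted there by $\pi^{(0)}$. For $q\in\DD_d$, $0<\Delta\le1$ and $n\ge1$, let
\begin{equation}
\BB(q,\Delta)=\{\pi\in\DD_d:\|\pi-q\|\le\Delta\},\qquad
R^*=R^*(q,\Delta)=\inf_{\hat\pi}\max_{\pi\in\BB(q,\Delta)}\EE\|\hat\pi-\pi\|^2 .
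\end{equation}
Estimators may be randomized and $\RR^d$-valued. By averaging and projection, this does not change $R^*$. Since risks are continuous in $\pi$, including the boundary of the simplex does not change it either.

Let $\Rip$ be the smallest worst-case risk among the interpolation estimators $\alpha\piemp+(1-\alpha)q$, $0\le\alpha\le1$. Let $\pi^*$ be the point of $\BB(q,\Delta)$ nearest to $u$, which maximizes $T$ on the ball. Our results are expressed through
\begin{equation}
V=T(\pi^*)=1-\frac1d-(\|q-u\|-\Delta)_+^2,\qquad t=\frac{n\Delta^2}{V},\qquad
L=\left(\frac1{\Delta^2}+\frac nV\right)^{-1}=\frac Vn\cdot\frac t{1+t}.
\end{equation}

\subsection{Finite-sample bounds}

We begin with bounds that match for every guess.

\begin{theorem}
\label{thm:universal}
For all $n,d,q,\Delta$,
\begin{equation}
\frac L{25}\le R^*\le\Rip\le L .
\end{equation}
In particular, $R^*=\Theta\left(\min\left(\Delta^2,\frac{1-\|q\|^2+\Delta}{n}\right)\right)$ with absolute constants.
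\end{theorem}

The new part is the lower bound. The upper bound is the computation of \cite{bt}, with the exact value $V$ in place of the bound $V\le1-(\|q\|-\Delta)_+^2$. (The positive part is not written in \cite{bt}, but is needed when $\Delta>\|q\|$.)

When no symbol carries much mass under the guess, the two bounds can be brought together.

\begin{theorem}
\label{thm:flat}
Let $\eta=\sqrt{\|q\|_\infty}+n^{-1/4}$. For all $n,d,q,\Delta$,
\begin{equation}
(1-8\eta)\,\frac{\Delta^2}{1+n\Delta^2}\le R^*\le\frac{\Delta^2}{1+n\Delta^2}.
\end{equation}
\end{theorem}

This is a multinomial form of Pinsker's theorem. It requires no relation between $n$ and $d$, and no lower bound on the entries of $q$.

\subsection{The exact constant for a general guess}

In the limits below, $n$, $d$, $q$ and $\Delta$ may all vary along a sequence of problems. We first consider the regime in which the guess and the data are comparably informative.

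\begin{theorem}
\label{thm:limit}
Suppose that $nV\to\infty$, $t\to\tau\in(0,\infty)$, and $\lambda_i(\pi^*)/V\to\ell_i$ for each $i$. Let $s=1-\sum_i\ell_i\ge0$. Then
\begin{equation}
\frac{nR^*}{V}\longrightarrow\Phi:=\sup_{k\ge0}\ \sup_{0\le x\le\tau}\left[g(\ell_1,\dots,\ell_k;\tau-x)+H(x,s)\right].
\end{equation}
\end{theorem}

The formula describes how a least favorable prior divides the squared radius. It spends $\tau-x$ on the frequent symbols, which behave like a bounded normal mean. It spends $x$ on the rare symbols, which account for a fraction $s$ of the variance and for which linear shrinkage is optimal.

Our main theorem covers all values of $t$ in a single uniform statement. Let
\begin{equation}
G=g\left(\frac{\lambda_1(\pi^*)}n,\dots,\frac{\lambda_d(\pi^*)}n;\Delta^2\right)
\end{equation}
be the minimax risk for a mean of norm at most $\Delta$ observed in $\mathcal N(0,\Sigma(\pi^*)/n)$ noise.

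\begin{theorem}
\label{thm:gauss}
For every $\varepsilon>0$ there is an $M$, depending only on $\varepsilon$, such that all $n,d,q,\Delta$ with $nV\ge M$ satisfy
\begin{equation}
(1-\varepsilon)\,G\le R^*\le(1+\varepsilon)\,G .
\end{equation}
\end{theorem}

For large $n$, the hypothesis excludes only balls that lie within $O(1/n)$ of a vertex. Example 3 shows that it cannot be dropped.

Finally, we determine the efficiency of interpolation.

\begin{theorem}
\label{thm:interp}
\begin{enumerate}
\item $\displaystyle\lim_{M\to\infty}\ \sup_{n,d,q,\Delta:\ nV\ge M}\Rip/R^*=\mu^*$.
\item Along a sequence with $nV\to\infty$, we have $\Rip/R^*\to1$ if and only if
\begin{equation}
\min\left(t,\ \frac1t,\ \frac{\lambda_1(\pi^*)}V\right)\to0 .
\label{eq:iff}
\end{equation}
\end{enumerate}
\end{theorem}

\section{Examples}
\label{sec:examples}

\noindent\textbf{Example 1 (Zipf guess)}: Let $q_i\propto1/i$, so that $\|q\|_\infty\le1/\log d$. Theorem~\ref{thm:flat} gives $R^*\sim\Delta^2/(1+n\Delta^2)$ as $n,d\to\infty$ at any relative rate. At $\Delta=n^{-1/2}$ the risk is asymptotic to $1/(2n)$, whereas the lower bounds of \cite{bt} are $O(n^{-3/2}+(nd)^{-1})$. The same asymptotic formula holds for the uniform guess, including when $d\gg n$.

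\noindent\textbf{Example 2 (one frequent word)}: Let $q_1=1/2$, with the remaining mass spread evenly. Let $n,d\to\infty$ and $n\Delta^2\to c\in(0,\infty)$. Then $V\to3/4$, $\lambda_1\to1/4$ and $\lambda_2\to0$. Theorem~\ref{thm:limit} gives
\begin{equation}
nR^*\to\sup_{0\le x\le c}\left[\frac{\rho(4(c-x))}4+\frac x{1+2x}\right].
\end{equation}
By Theorem~\ref{thm:interp}, no interpolation weight attains this limit.

\noindent\textbf{Example 3 (deterministic guess)}: Let $d=2$, $q=e_1$ and $n\Delta\to0$. Then $t\to0$, so $G\sim L\sim\Delta^2$. The ball is a segment of length $\Delta$, and reporting its midpoint has risk at most $\Delta^2/4$. Hence Theorem~\ref{thm:gauss} fails without its hypothesis, and the constant $25$ in Theorem~\ref{thm:universal} cannot be lowered below $4$.

\section{Conclusions}
\label{sec:conclusions}

We determined the minimax risk under local side information within an absolute factor for all parameters, and with its exact constant when $nV$ is large. Neither result restricts the alphabet size. In the latter regime, interpolation is suboptimal only when the guess and the data are comparably informative and one direction carries a fixed share of the variance. We have not obtained a rate of convergence in Theorem~\ref{thm:gauss}, or the best constant in Theorem~\ref{thm:universal}.

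\section{Proofs}
\label{sec:proofs}

\subsection{Two lemmas}

The first lemma compares different radii at the same sample size.

\begin{lemma}
\label{lem:scale}
For $0<\varepsilon\le1$, we have $\varepsilon^2R^*(q,\Delta)\le R^*(q,\varepsilon\Delta)\le R^*(q,\Delta)$.
\end{lemma}

\begin{IEEEproof}
The second inequality holds by inclusion. For the first, let $\pi\in\BB(q,\Delta)$ and replace each sample independently, with probability $1-\varepsilon$, by a draw from $q$. The new samples have law $q+\varepsilon(\pi-q)\in\BB(q,\varepsilon\Delta)$. An estimator $\hat\pi$ of this law yields the estimator $q+(\hat\pi-q)/\varepsilon$ of $\pi$, with the risk multiplied by $\varepsilon^{-2}$.
\end{IEEEproof}

The second lemma is our main tool. As observed in \cite{bt}, a Dirichlet prior puts mass outside the ball. We multiply it by a weight that vanishes quadratically at the boundary, as Bickel's prior for a normal mean does \cite{bickel}. We then follow the proof of the weighted van Trees inequality \cite{gill}. Related integrations by parts on the simplex appear in \cite{olkin} and in Stein's method for the Dirichlet law \cite{gan}.

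\begin{lemma}
\label{lem:prior}
Let $m\in\DD_d$ and $r>0$. Suppose that $0<a\le T(p)\le b$ and $\lambda_1(p)\le\Lambda$ on $\BB(m,r)$. There is a prior on $\BB(m,r)$ such that, for every sample size $n\ge0$,
\begin{equation}
\mmse(p)\ge\frac{a}{n+b\,F(\Lambda/a)/r^2},\qquad F(y)=1+\min(1,\sqrt{8y})+8y .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\beta=b/r^2$, and let $\EE_0$ denote expectation under $\Dir(\beta m)$. Write
\[
h=p-m,\qquad\Sigma=\Sigma(p),\qquad Q=h^T\Sigma h,\qquad\phi=(r^2-\|h\|^2)_+ .
\]
For every $f\in C^1(\RR^d)$,
\begin{equation}
\EE_0[\Sigma\nabla f]=\beta\,\EE_0[hf].
\label{eq:stein}
\end{equation}
Indeed, $\Sigma\nabla p^k=(k-|k|p)p^k$, so for monomials this is \eqref{eq:moments}. The general case follows because polynomials are dense in $C^1([0,1]^d)$.

Our prior has density $\phi^2/\EE_0[\phi^2]$ with respect to $\Dir(\beta m)$. The denominator is positive because $m$ is in the support of $\Dir(\beta m)$. Let $\EE$ denote expectation under this prior and the sample, and set
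\[
\bar T=\EE[T(p)]\ge a,\qquad\zeta=\beta h+4\Sigma h/\phi .
\]

Fix an estimator $\hat p$. A sample $x^n$ with counts $N$ has probability $p^N$, and $\nabla\phi^2=-4\phi h$. Apply the $i$-th coordinate of \eqref{eq:stein} to $f=(\hat p_i(x^n)-p_i)\,p^N\phi^2$, and sum over $i$ and $x^n$. This gives
\begin{equation}
\bar T=\EE\langle\hat p-p,\ N-np-\zeta\rangle .
\label{eq:vt}
\end{equation}
Given $p$, the vector $N-np$ has mean zero and expected squared norm $nT(p)$. By Cauchy--Schwarz,
\begin{equation}
\EE\|\hat p-p\|^2\ge\frac{\bar T^2}{n\bar T+\EE\|\zeta\|^2}.
\label{eq:cs}
\end{equation}

To bound $\EE\|\zeta\|^2$, we use two further identities. Taking $n=0$ and $\hat p=m$ in \eqref{eq:vt} gives
\begin{equation}
\bar T=\beta\,\EE\|h\|^2+4\,\EE[Q/\phi].
\label{eq:first}
\end{equation}
Next, apply the $i$-th coordinate of \eqref{eq:stein} to $f=h_i\phi^{1+\varepsilon}$, sum over $i$, and let $\varepsilon\downarrow0$. By bounded convergence,
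\[
2\,\EE_0[Q\,\mathbf 1_{\phi>0}]=\EE_0\left[\phi\,(T(p)-\beta\|h\|^2)\right]\le\beta\,\EE_0[\phi^2],
\]
where the inequality uses $T(p)\le\beta r^2$ on the ball. Thus
\begin{equation}
\EE[Q/\phi^2]\le\beta/2 .
\label{eq:second}
\end{equation}

Both terms on the right of \eqref{eq:first} are nonnegative. Hence $4\EE[Q/\phi]\le\bar T$ and $\EE Q\le\Lambda\EE\|h\|^2\le\Lambda\bar T/\beta$. Cauchy--Schwarz and \eqref{eq:second} then also give $4\EE[Q/\phi]\le\sqrt{8\Lambda\bar T}$. Therefore
\begin{align*}
\EE\|\zeta\|^2
&\overset{(a)}{\le}\beta^2\EE\|h\|^2+8\beta\,\EE[Q/\phi]+16\Lambda\,\EE[Q/\phi^2]\\
&\overset{(b)}{\le}\beta\left(\bar T+4\,\EE[Q/\phi]+8\Lambda\right)
\overset{(c)}{\le}\beta\,\bar T\,F(\Lambda/\bar T),
\end{align*}
where $(a)$ uses $\|\Sigma h\|^2\le\Lambda Q$, $(b)$ uses \eqref{eq:first} and \eqref{eq:second}, and $(c)$ uses the two bounds on $\EE[Q/\phi]$. Substituting in \eqref{eq:cs} and using $\bar T\ge a$ proves the lemma.
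\end{IEEEproof}

Since $\|p\|^2\le\|p\|_\infty$, one valid choice of constants, provided $\|m\|_\infty+r<1$, is
\begin{equation}
\Lambda=\|m\|_\infty+r,\qquad a=1-\Lambda,\qquad b=1 .
\label{eq:flatchoice}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:universal}}

The interpolation estimator has risk
\begin{equation}
\alpha^2\,T(\pi)/n+(1-\alpha)^2\|\pi-q\|^2,
\label{eq:iprisk}
\end{equation}
so $\Rip\le H(\Delta^2,V/n)=L$. For the lower bound, put $y=V/(\kappa\Delta)$ and consider two cases.

\begin{enumerate}
\item Suppose $y\ge21/2$. By \eqref{eq:basic}, $T\ge V-4\kappa\Delta\ge13V/21$ on the ball. Lemma~\ref{lem:prior} with $m=q$, $r=\Delta$, $a=13V/21$ and $b=\Lambda=V$ gives
\[
\frac1{R^*}\le\frac{21}{13}\cdot\frac nV+\frac{21}{13}\left(2+8\cdot\frac{21}{13}\right)\frac1{\Delta^2}\le\frac{25}L .
\]

\item Suppose $y<21/2$. Put $\varepsilon=\Delta/\sqrt2$ and $\beta=\sqrt{n\varepsilon}$. Take $\pi=(1-\varepsilon)q+\varepsilon\omega$ with $\omega\sim\Dir(\beta u)$. This lies in the ball because $\DD_d$ has diameter $\sqrt2$. Reveal to the estimator which samples came from the component $\omega$. Their number is independent of $\omega$ and has mean $n\varepsilon=\beta^2$. By \eqref{eq:dirrisk} and Jensen's inequality,
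\[
R^*\ge\frac{\varepsilon^2\beta\kappa^2}{(\beta+1)(\beta+\beta^2)}=\frac{\varepsilon^2\kappa^2}{(1+\beta)^2}.
\]
Consequently,
\[
\frac1{R^*}\le\left(\frac{\sqrt2}{\kappa}\cdot\frac1\Delta+\sqrt{\frac{\sqrt2\,y}{\kappa}}\sqrt{\frac nV}\right)^2
\overset{(a)}{\le}\left(\frac2{\kappa^2}+\frac{\sqrt2\,y}\kappa\right)\frac1L
\overset{(b)}{\le}\frac{4+2y}L\le\frac{25}L,
\]
where $(a)$ is Cauchy--Schwarz and $(b)$ uses $\kappa^2\ge1/2$.
\end{enumerate}

For the last assertion, $L$ is within a factor of $2$ of $\min(\Delta^2,V/n)$. We have $T(q)\le V\le T(q)+2\Delta$ and $V\ge\kappa^2-(\kappa-\Delta)_+^2\ge\Delta/2$. Hence $(T(q)+\Delta)/3\le V\le2(T(q)+\Delta)$.

\subsection{Proof of Theorem~\ref{thm:flat}}

The upper bound follows from $R^*\le L$ and $V\le1$. For the lower bound we may assume $\eta\le1/8$, so that $n^{-1/3}\le n^{-1/4}/2$.

Apply Lemma~\ref{lem:prior} with $m=q$, $r=\min(\Delta,n^{-1/3})$ and the constants \eqref{eq:flatchoice}. Then $\Lambda\le\eta/2\le1/16$. Each of $\sqrt{8\Lambda/a}$ and $8\Lambda/a$ is therefore at most $3\sqrt\Lambda$, which gives $F(\Lambda/a)\le1+6\sqrt{\|q\|_\infty}+6\sqrt r$. Hence
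\begin{align*}
n+\frac{F(\Lambda/a)}{r^2}
&\le\left(1+6\sqrt{\|q\|_\infty}\right)(n+r^{-2})+6r^{-3/2}\\
&\overset{(a)}{\le}(1+6\eta)(n+r^{-2})
\overset{(b)}{\le}(1+6\eta)(1+\eta/2)(n+\Delta^{-2}),
\end{align*}
where $(a)$ uses $n^{1/4}(r^{-2})^{3/4}\le n+r^{-2}$ and $(b)$ uses $r^{-2}\le\Delta^{-2}+n^{2/3}\le\Delta^{-2}+n\eta/2$. Since $a\ge1-\eta/2$, we obtain
\[
(n+\Delta^{-2})R^*\ge(1-\eta/2)^2(1-6\eta)\ge1-8\eta .
\]

\subsection{Proof of Theorem~\ref{thm:limit}}

\noindent\textbf{Normalization:} We have $n\to\infty$ and $\Delta/V=\sqrt{t/(nV)}\to0$. Let
\[
v=T(q),\qquad\sigma^2=v/n,\qquad C=\Sigma(q)/v .
\]
By \eqref{eq:basic}, $v\sim V$. By \eqref{eq:basic} and Weyl's inequality, the ordered eigenvalues $c_i$ of $C$ converge to $\ell_i$. Let $w_i$ be corresponding orthonormal eigenvectors.

By Lemma~\ref{lem:scale}, multiplying the radius by $1+o(1)$ multiplies $R^*$ by $1+o(1)$. We may thus take $\Delta^2=\tau\sigma^2$, and must show that $R^*/\sigma^2\to\Phi$. This ratio is the minimax risk for $h=(\pi-q)/\sigma$, which satisfies $\|h\|^2\le\tau$. Write
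\[
Y=\frac{\piemp-q}\sigma=h+\frac1{\sqrt n}\sum_{j=1}^n\xi_j,\qquad\xi_j=\frac{e_{X_j}-\pi}{\sqrt v}.
\]
The covariance of $Y$ is $C_\pi=\Sigma(\pi)/v$. By \eqref{eq:basic}, uniformly over the ball,
\begin{equation}
\|C_\pi-C\|_{\rm op}\to0,\qquad\trace\,C_\pi\to1 .
\label{eq:cov}
\end{equation}

Fix $k$ such that $k=0$ or $\ell_k>0$. Only such $k$ are needed in the definition of $\Phi$. Let $W=[w_1|\cdots|w_k]$. The summands $\xi_j/\sqrt n$ have norm at most $\sqrt{2/(nv)}\to0$. By Lindeberg's theorem, along every sequence of distributions $\pi$ in the balls,
\begin{equation}
W^T(Y-h)\ \Rightarrow\ \mathcal N(0,\diag(\ell_1,\dots,\ell_k)).
\label{eq:clt}
\end{equation}

\noindent\textbf{Upper bound:} Put $\Pi=I-WW^T$, $\theta=W^Th$ and $x=\|\Pi h\|^2$, so that $\|\theta\|^2+x\le\tau$. We estimate $x$ and then treat the two components of $h$ separately. Let $A=\Pi C_\pi\Pi$ and $s_k=1-\sum_{i\le k}\ell_i$. By \eqref{eq:cov}, $\trace\,A\to s_k$ and $\|A\|_{\rm op}\to\ell_{k+1}$ uniformly over the ball.

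As in \cite{bfm}, we estimate the squared distance by a U-statistic:
\begin{align*}
\hat x&=\frac1{n(n-1)\sigma^2}\sum_{i\ne j}\langle\Pi(e_{X_i}-q),\Pi(e_{X_j}-q)\rangle\\
&=x+2\langle\Pi h,Y-h\rangle+\frac1{n-1}\sum_{i\ne j}\langle\Pi\xi_i,\Pi\xi_j\rangle .
\end{align*}
The last two terms are centered and uncorrelated, so
\begin{equation}
\EE(\hat x-x)^2=4h^TAh+\frac{2n}{n-1}\trace(A^2)\le(4\tau+2)\ell_{k+1}+o(1).
\label{eq:ustat}
\end{equation}

Fix $\gamma>0$ such that $\tau/\gamma$ is an integer. Let $U$ be uniform on $[0,\gamma]$ and independent of the sample. For real $y$, let $J(y)$ be $\gamma\lfloor(y-U)/\gamma\rfloor$ clipped to $[0,\tau]$. Then $J$ takes values in the grid $\{0,\gamma,\dots,\tau\}$, and
\begin{equation}
x-2\gamma\le J(x)\le x,\qquad\PP(J(\hat x)\ne J(x))\le\EE|\hat x-x|/\gamma .
\label{eq:round}
\end{equation}
For each grid point $y$, let $\delta_y$ be the bounded continuous estimator attaining $g(\ell_1,\dots,\ell_k;\tau-y)$, and define
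\[
\hat h_y=W\delta_y(W^TY)+\alpha_y\Pi Y,\qquad\alpha_y=\frac{y+2\gamma}{y+2\gamma+s_k}.
\]
Our estimator $\hat h$ is the projection of $\hat h_{J(\hat x)}$ onto the Euclidean ball of radius $\sqrt\tau$. Its loss never exceeds $4\tau$.

Consider a grid point with $x-2\gamma\le y\le x$. The risk of $\hat h_y$ is the sum of two terms.
\begin{enumerate}
\item Since $\|\theta\|^2\le\tau-y$, we have $\EE\|\delta_y(W^TY)-\theta\|^2\le g(\ell_1,\dots,\ell_k;\tau-y)+o(1)$, uniformly in such $\pi$. Otherwise, take a violating subsequence along which $\theta$ converges. By \eqref{eq:clt}, the risk converges to the Gaussian risk of $\delta_y$ at the limit point, a contradiction.
\item Since $x\le y+2\gamma$,
\begin{align*}
\EE\|\alpha_y\Pi Y-\Pi h\|^2&=\alpha_y^2\,\trace\,A+(1-\alpha_y)^2x\\
&\le H(y+2\gamma,s_k)+o(1)\le H(y,s)+2\gamma+(s_k-s)+o(1).
\end{align*}
\end{enumerate}
The index $J(x)$ is independent of the sample, so these bounds apply to $\hat h_{J(x)}$ conditionally on $U$. When $J(\hat x)=J(x)$, the loss of $\hat h$ is at most that of $\hat h_{J(x)}$. With \eqref{eq:ustat} and \eqref{eq:round}, this yields
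\[
\limsup\frac{R^*}{\sigma^2}\le\Phi+2\gamma+(s_k-s)+\frac{4\tau}\gamma\sqrt{(4\tau+2)\ell_{k+1}} .
\]
Take $k$ to be the number of positive $\ell_i$ if this is finite, and let $k\to\infty$ otherwise. The last two terms vanish. Letting $\gamma\to0$ proves the upper bound.

\noindent\textbf{Lower bound:} Fix $k$ as above and $x\in[0,\tau]$. Fix a finitely supported prior $\nu$ on $\{\theta\in\RR^k:\|\theta\|^2\le\tau-x\}$, and let $g_\nu$ be its Bayes risk in the Gaussian model with variances $\ell_1,\dots,\ell_k$. By Theorem~\ref{thm:classical}, it suffices to show that
\begin{equation}
\liminf R^*/\sigma^2\ge g_\nu+H(x,s).
\label{eq:goal}
\end{equation}
We construct a prior in four steps. If $xs=0$, take $D=\emptyset$, $W'=W$ and $\psi=0$ below, and omit steps 1 and 3.

\begin{enumerate}
\item \emph{The set of rare symbols.} Order the symbols so that $q_1\ge q_2\ge\cdots$. Let $K\to\infty$ slowly enough that $\sum_{i\le K}c_i\to1-s$, and put $D=\{i:K<i\le d\}$. A sum of $K$ diagonal entries of $C$ is at most the sum of its $K$ largest eigenvalues. Also, $v\ge1-q_1\ge(i-1)q_i$. Hence
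\begin{equation}
\frac{q_D}v\ge\sum_{i\in D}C_{ii}\ge s-o(1),\qquad\max_{i\in D}q_i\le\frac vK .
\label{eq:rare}
\end{equation}
For $i\le k$, let $f$ agree with $w_i$ on $D$ and vanish elsewhere. Then
\[
c_i\|f\|^4=c_i\langle w_i,f\rangle^2\le f^TCf\le\|f\|^2/K,
\]
so $\|f\|\to0$. Thus the matrix $W'$, obtained from $W$ by setting the rows in $D$ to zero, satisfies $\|W'-W\|_{\rm op}\to0$.

\item \emph{Perturbing the frequent symbols.} For $\theta$ in the support of $\nu$, put $z=W'(\theta_1/\ell_1,\dots,\theta_k/\ell_k)^T$ and $p^\theta=q+\sigma Cz$. In coordinates,
\[
p^\theta_i=q_i\left(1+\frac{z_i-\langle q,z\rangle}{\sqrt{nv}}\right).
\]
The vector $z$ is bounded and vanishes on $D$. So $p^\theta$ is eventually a distribution, it is proportional to $q$ on $D$, and $p^\theta_D=(1+o(1))q_D$. Moreover,
\begin{equation}
\|Cz-W'\theta\|\to0,\qquad z^TCz\to\sum_{i\le k}\theta_i^2/\ell_i .
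\label{eq:head}
\end{equation}

The likelihood ratio of $n$ samples from $p^\theta$ against $q$ is $Z_\theta=\prod_j(1+\chi_j)$, where $\chi_j=(z_{X_j}-\langle q,z\rangle)/\sqrt{nv}$ tends to zero uniformly. We have $\sum_j\chi_j=\langle z,Y\rangle$. Under $q$, the sum $\sum_j\chi_j^2$ has mean $z^TCz$ and vanishing variance, and $(W-W')^TY\to0$ in probability. Expanding the logarithm gives
\[
\log Z_\theta=\sum_{i\le k}\frac{\theta_i\langle w_i,Y\rangle-\theta_i^2/2}{\ell_i}+o_{\PP}(1).
\]
By \eqref{eq:clt}, the finite vector $(Z_\theta)$ converges in law under $q$ to the vector of likelihood ratios of the Gaussian model against $\theta=0$.

The Bayes risk for $\theta$ in the model $\{p^\theta\}$ is
\[
\EE_q\Big[\min_{\hat\theta\in\RR^k}\sum_\theta\nu(\theta)Z_\theta\|\hat\theta-\theta\|^2\Big].
\]
The integrand is a nonnegative continuous function of $(Z_\theta)$. By the portmanteau theorem, this risk is at least $g_\nu-o(1)$.

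\item \emph{Perturbing the rare symbols.} Let $\bar q=(q_i/q_D)_{i\in D}$ and $r=\sigma\sqrt x/q_D$. By \eqref{eq:rare}, $\|\bar q\|_\infty\to0$ and $r=O((nv)^{-1/2})\to0$. Apply Lemma~\ref{lem:prior} on the alphabet $D$ with the constants \eqref{eq:flatchoice}. It gives a prior for $\omega\in\BB(\bar q,r)$ whose Bayes risk from $j$ samples is at least
\begin{equation}
\frac{1-o(1)}{j+r^{-2}},\qquad\text{uniformly in }j\ge0 .
\label{eq:tail}
\end{equation}
Put $\psi=q_D(\omega-\bar q)/\sigma$, extended by zero outside $D$. Then $\|\psi\|^2\le x$.

\item \emph{Combining the perturbations.} Draw $\theta$ and $\omega$ independently. Set $\pi_i=p_i^\theta$ for $i\notin D$ and $\pi_i=p^\theta_D\,\omega_i$ for $i\in D$. By \eqref{eq:head} and $p^\theta_D=(1+o(1))q_D$, uniformly on the support of this prior,
\[
\|h-W'\theta-\psi\|\to0 .
\]
The vectors $W'\theta$ and $\psi$ are bounded and have disjoint supports, and $W'^TW'\to I$. Also, $\sqrt{\mmse(\cdot)}$ is the $L^2$ distance to the space of functions of the sample, so it is $1$-Lipschitz in $L^2$. It follows that
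\begin{equation}
\|h\|^2\le\tau+o(1),\qquad\mmse(h)=\mmse(\theta)+\mmse(\psi)+o(1).
\label{eq:split}
\end{equation}

The likelihood factors as
\[
\Big((p_D^\theta)^{N_D}\prod_{i\notin D}(p_i^\theta)^{N_i}\Big)\cdot\prod_{i\in D}\omega_i^{N_i}.
\]
Thus the posterior of $\theta$ depends only on the counts outside $D$. Both this posterior and the law of those counts are the same as in step 2, so $\mmse(\theta)\ge g_\nu-o(1)$.

The posterior of $\omega$ is the one based on $N_D$ draws from $\omega$. The number $N_D$ is independent of $\omega$ and has mean $(1+o(1))nq_D$. When $xs>0$, we therefore get
\[
\mmse(\psi)\overset{(a)}{\ge}\frac{q_D^2}{\sigma^2}\cdot\frac{1-o(1)}{nq_D+r^{-2}}=(1-o(1))\,H\left(x,\frac{q_D}v\right)\overset{(b)}{\ge}H(x,s)-o(1),
\]
where $(a)$ uses \eqref{eq:tail} and Jensen's inequality, and $(b)$ uses \eqref{eq:rare}.
\end{enumerate}

By \eqref{eq:split}, the prior is supported on $\BB(q,(1+o(1))\Delta)$ and has $\mmse(h)\ge g_\nu+H(x,s)-o(1)$. Lemma~\ref{lem:scale} removes the excess radius and gives \eqref{eq:goal}.

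\subsection{Proof of Theorem~\ref{thm:gauss}}

By scaling and Theorem~\ref{thm:classical},
\begin{equation}
\rho(t)\le\frac{nG}V=g\left(\frac{\lambda_1(\pi^*)}V,\dots,\frac{\lambda_d(\pi^*)}V;t\right)\le\frac t{1+t}.
\label{eq:sandwich}
\end{equation}
It suffices to show that every sequence with $nV\to\infty$ has a subsequence along which $R^*/G\to1$. By a diagonal argument, we may assume that $t\to\tau\in[0,\infty]$ and $\lambda_i(\pi^*)/V\to\ell_i$ for every $i$.

\begin{enumerate}
\item Suppose $0<\tau<\infty$. Theorem~\ref{thm:limit} gives $nR^*/V\to\Phi$, and $\Phi>0$ by Theorem~\ref{thm:universal}. We show that $nG/V$ has the same limit.

Fix the $j$-th problem of the sequence. Consider auxiliary problems with guess $\pi^*$, sample size $n'\to\infty$ and radius $\sqrt{tV/n'}$, and mark their quantities with primes. Then $V'\ge V$, $V'\to V$ and $t'\to t$. Their normalized eigenvalues tend to $\lambda_i(\pi^*)/V$, and these limits sum to $1$. Theorem~\ref{thm:limit} with $s=0$ gives $n'(R^*)'/V'\to nG/V$.

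Now choose $n'\ge n$ so that $n'(R^*)'/V'$, $t'$ and all the normalized eigenvalues are within $1/j$ of their limits. As $j\to\infty$, the chosen auxiliary problems satisfy the hypotheses of Theorem~\ref{thm:limit} with the original $\tau$ and $\ell_i$. Their normalized risks therefore tend to $\Phi$, and so does $nG/V$.

\item Suppose $\tau=\infty$. Then $G\sim V/n$ by \eqref{eq:sandwich}, and $R^*\le V/n$. Put
\[
r=\sqrt{V/n}\,\min(t,nV)^{1/4},\qquad m=\pi^*+\frac r\Delta(q-\pi^*).
\]
We have $r/\Delta\to0$, $r/V\to0$ and $nr^2/V\to\infty$. Eventually $\|m-q\|\le\Delta-r$ and $\|m-\pi^*\|\le r$. So $\BB(m,r)\subseteq\BB(q,\Delta)$, and $V-4r\le T\le V$ on $\BB(m,r)$. Lemma~\ref{lem:prior} with $a=V-4r$ and $b=\Lambda=V$ gives
\[
R^*\ge\frac{V-4r}{n+O(V/r^2)}=(1-o(1))\frac Vn .
\]

\item Suppose $\tau=0$. Then $G\sim\Delta^2$ by \eqref{eq:sandwich}, and $R^*\le\Delta^2$. Fix $t_0>0$ and let $\Delta_0=\sqrt{t_0V/n}$, which eventually lies in $[\Delta,1]$. The maximum $V_0$ of $T$ on $\BB(q,\Delta_0)$ satisfies $V\le V_0\le V+2\Delta_0=(1+o(1))V$. Hence $n\Delta_0^2/V_0$ is at most $t_0$ and tends to $t_0$. It follows that
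\[
\frac{R^*(q,\Delta)}{\Delta^2}\overset{(a)}{\ge}\frac{R^*(q,\Delta_0)}{\Delta_0^2}\overset{(b)}{\ge}(1-o(1))\inf_{0<x\le t_0}\frac{\rho(x)}x,
\]
where $(a)$ is Lemma~\ref{lem:scale} and $(b)$ uses case 1 and \eqref{eq:sandwich}. The infimum tends to $1$ as $t_0\to0$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:interp}}

We first show that $\Rip\sim L$ whenever $nV\to\infty$. By passing to subsequences, we may assume that $t\to\infty$ or that $t$ is bounded. If $t\to\infty$, then $R^*\sim L$ by case 2 above, and $R^*\le\Rip\le L$. If $t$ is bounded, then $\Delta\le\Delta/V\to0$. The ball thus eventually contains a point at distance exactly $\Delta$ from $q$. At this point $T\ge V-4\Delta$, so \eqref{eq:iprisk} gives $\Rip\ge(1-4\Delta/V)L$. Together with Theorem~\ref{thm:gauss}, this shows that
\begin{equation}
\Rip/R^*=(1+o(1))\,L/G\qquad\text{uniformly as }nV\to\infty .
\label{eq:ratio}
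\end{equation}

By \eqref{eq:sandwich}, $L/G\le\frac{t/(1+t)}{\rho(t)}\le\mu^*$. For $d=2$ and $q=u$ there is only one nonzero eigenvalue, so the first inequality is an equality. In this case every fixed $t>0$ can be realized for all large $n$. This proves part 1.

For part 2, suppose that \eqref{eq:iff} holds. Every subsequence has a further subsequence along which $t\to0$, or $t\to\infty$, or $t\to\tau\in(0,\infty)$ and $\lambda_1(\pi^*)/V\to0$. In the first two cases, $L/G\to1$ by \eqref{eq:sandwich}. In the third, Theorem~\ref{thm:limit} applies with $s=1$ and gives $\Phi=\tau/(1+\tau)$, so $R^*\sim L$. Thus $\Rip/R^*\to1$.

Conversely, suppose that \eqref{eq:iff} fails. Along a subsequence, $t\to\tau\in(0,\infty)$ and $\lambda_1(\pi^*)/V\to\ell_1>0$. Consider the normalized Gaussian problem in \eqref{eq:sandwich}, and let $\alpha=t/(1+t)$. The estimator $\alpha Y$ has risk at most $t/(1+t)$. Clipping its first coordinate to $[-\sqrt t,\sqrt t]$ lowers the loss by at least $(\alpha|Y_1|-\sqrt t)_+^2$. The expectation of this quantity is an even convex function of $\theta_1$, so it is smallest at $\theta_1=0$. There it converges to a positive number, because $\ell_1>0$. Hence $\limsup G/L<1$ along the subsequence, and \eqref{eq:ratio} shows that $\Rip/R^*$ does not tend to $1$.

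\end{document}
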